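# Limits of Multimodal Fusion and Retrieval for Memoryless Sources Under Independent Clock Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much directed information (DI) survives when modalities with drifting clocks are fused. The sources are mutually independent i.i.d. streams on finite alphabets. Each is read through its own renewal clock with log-concave increments. The target is produced from the symbols being read by a fixed memoryless channel, attenuated by a factor $\theta$. The answer depends on the smallest number $r$ of modalities that are jointly informative about the target. Let the per-frame drifts have standard deviations of a common order $\sigma$, bounded away from zero, and let $\sigma/\theta\to\infty$. If $r=1$, the DI rate has order $\theta^4/\sigma^2$ and is asymptotically the sum of the single-modality rates. If $r=2$, the rate is positive but exponentially small in $\sigma^2/\theta^2$, and we find the exact exponent. If $r\ge3$, the rate becomes exactly zero, and an infinitely long recording carries only $\Theta(\theta^2/\sigma^r)$ nats in total. In this model the DI rate is also the threshold for retrieval from a large corpus.

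**Index Terms**—Clock drift, directed information, directed polymers, misaligned modalities, multimodal fusion, phase transition, retrieval.

## I. INTRODUCTION

The modalities of a video are worth fusing because together they can reveal what none reveals alone. They also come from different devices, which drop frames and drift. Chen, Hero, and Savarese [1] addressed both facts. They scored pairs of videos by the directed information (DI) [2] between fused audio-visual features, and they handled misaligned modalities by scanning DI over time shifts. Their experiments leave a prior question open. When the alignment is unknown and keeps changing, how much of the gain from fusion remains in the recordings for any algorithm to find?

For one source and one target, random frame deletion reduces the information rate but never destroys it [5]. One might expect the same of fused modalities. We show that this is true for interactions between two independently drifting modalities and false for interactions among three.

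The reason is geometric. To use an interaction among $r$ modalities, a predictor must locate $r$ clocks at once. Two candidate alignments share evidence when they agree in all $r$ coordinates, and their difference is an $r$-dimensional random walk. Such a walk is recurrent for $r\le2$ and transient for $r\ge3$.

We work with independent memoryless sources, an arbitrary finite memoryless channel, and independent clocks with log-concave increments. Here $r$ is the size of the smallest informative set of modalities. When the drifts are comparable, bounded below, and large relative to the signal, we prove the following.

1) If $r=1$, the fused DI rate is asymptotically the sum of the separate rates. Synergy between modalities contributes nothing to first order.
2) If $r=2$, the rate is exponentially small. Its exact exponent is set by the best single pair, however many other pairs and larger sets are informative.
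3) If $r\ge3$, the total information is bounded uniformly in the length of the recording. Reliable retrieval from a large corpus is then impossible with queries of any length.

## II. RELATED WORK

With one source, our model is a channel with synchronization errors [3]. Geometric clock increments give the deletion channel followed by noise. For i.i.d. binary inputs and retention probability $a\to0$, Drmota, Szpankowski, and Viswanathan [4] bounded the rate per source symbol by $O(a^{4/3}\ln(1/a))$. Jeong and Pernice [5] proved that the rate for uniform inputs is positive for every $a>0$. A recent preprint [6] obtains the order $a^3$, including $\Theta((1-2\delta)^4a^3)$ with binary symmetric noise $\delta$. This is the order $\theta^4/\sigma^2$ per target frame in our first regime, for one modality with a geometric clock. Our contribution in that regime is the additivity over modalities.

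The role of dimension is familiar from directed polymers in an independent random environment. The second moment method gives weak disorder in three or more dimensions [7], [8]. Lacoin [9] proved that the free energy gap is positive in two dimensions, and Berger and Lacoin [10] found its exponent. Related inference problems include detecting a path in noise [11] and tracking a planted walk [12], [13].

These works have independent noise at every site. Our environment is generated by only $d+1$ one-dimensional sequences, so it is strongly dependent, as noted for $d=1$ in [5]. It also superposes interactions of different dimensions, whose contributions are not orthogonal. To our knowledge, the DI rate of several independently drifting modalities has not been determined before.

We borrow two ideas. Testing with long chains of nearby sites comes from [10]. Our bound on switches between interactions is a discrete relative of the off-diagonal estimates for planar point interactions in [14].

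## III. PROBLEM FORMULATION

For $j\in[d]=\{1,\dots,d\}$, let $X^j=(X^j_i)_{i\in\mathbb Z}$ be i.i.d. with law $P_j$ on a finite alphabet. The streams are mutually independent, and $X=(X^1,\dots,X^d)$.

The clock $\tau^j_t$ is a sum of $t$ i.i.d. positive integer increments with mean $\mu_j$ and variance $\sigma_j^2>0$. The increment law $p$ is *log-concave*: its support is an interval and $p(i)^2\ge p(i-1)p(i+1)$. Independent frame dropping gives geometric increments, and occasional skipping gives increments in $\{1,2\}$. The clocks are independent of each other and of $X$. Their laws are known, but their paths are not.

Fix a channel $W$ with a finite output alphabet, and let $P_Y$ be its output law under the input $\prod_jP_j$. All $P_j$ and $P_Y$ have full support. Given $X$ and the clocks, the target frames are independent, with

$$Y_t\sim W_\theta\big(\cdot\mid X^1_{\tau^1_t},\dots,X^d_{\tau^d_t}\big),\qquad W_\theta=\theta W+(1-\theta)P_Y,\quad 0<\theta\le1. \tag{1}$$

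The clocks are strictly increasing, so $Y$ is i.i.d. with law $P_Y$ and is independent of the clocks.

Since the clocks are unknown, no particular source prefix belongs with $Y_t$. We therefore give the predictor the whole of $X$ and set, in nats,

$$DI_n=\sum_{t=1}^n I(X;Y_t\mid Y^{t-1})=I(X;Y^n),\qquad DI=\lim_{n\to\infty}DI_n/n. \tag{2}$$

The limit exists by Proposition 3 in Appendix A. By data processing, $DI_n$ dominates the time-aligned DI computed after any fixed shifts of the sources. We write $DI^j_n$ and $DI^j$ for the same quantities with $X^j$ in place of $X$.

The Hoeffding decomposition in $x$ gives

$$\frac{W_\theta(y\mid x)}{P_Y(y)}=1+\sum_{\emptyset\ne A\subseteq[d]}\xi_A(x_A,y). \tag{3}$$

Each $\xi_A$ is proportional to $\theta$ and averages to zero over any one of its arguments, including $y$. Let $\kappa_A$ be the mean of $\xi_A^2$ under the product of the marginals. We assume that some $\kappa_A$ is positive and define the *order*

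$$r=\min\{|A|:\kappa_A>0\}.$$

This is the smallest number of modalities on which the target depends when the alignment is known. For a set $A$ of size $r$, $\kappa_A$ is the $\chi^2$-information between those modalities and the target.

## IV. DIRECTED INFORMATION UNDER DRIFT

In asymptotic statements we fix $d$, $W$, the laws $P_j$, and a constant $\beta\ge1$. The attenuation and the clock laws vary subject to

$$\sigma:=\min_j\sigma_j\ge1/\beta,\qquad \max_j\sigma_j\le\beta\sigma,\qquad \sigma/\theta\to\infty. \tag{4}$$

This includes a fixed channel under growing drift, and fixed clocks under a weakening signal.

**Theorem 1:** Consider the model (1).

1) If $r=1$, then in the limit (4),
$$DI=\Theta(\theta^4/\sigma^2),\qquad DI=(1+o(1))\sum_{j=1}^dDI^j.$$

2) If $r=2$, then in the limit (4),
$$\ln DI=-(4\pi+o(1))\min_{j<j':\ \kappa_{\{j,j'\}}>0}\ \frac{\sigma_j\sigma_{j'}}{\kappa_{\{j,j'\}}}.$$

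3) If $r\ge3$, let $\zeta$ be the Riemann zeta function and put
$$\rho=\Bigg(\sum_{|A|\ge3}\sqrt{\frac{\kappa_A\,\zeta(|A|/2)}{\prod_{j\in A}\sigma_j}}\Bigg)^2.$$
Whenever $\rho<1$, we have $DI_n\le-\ln(1-\rho)$ for every $n$, and hence $DI=0$. In the limit (4), $\sup_nDI_n=\Theta(\theta^2/\sigma^r)$.

**Corollary 1:** The rate $DI$ is positive for every $\theta\in(0,1]$ and every choice of independent log-concave clocks if and only if $r\le2$.

*Remark:* Modalities that share a clock can be merged into one modality on a product alphabet. Thus $r$ counts the distinct source clocks needed to see any dependence.

## V. CONSEQUENCES FOR RETRIEVAL AND FUSION

### A. Retrieval

Let a corpus contain $J$ independent copies of $X$. A query $Y^n$ is generated by (1) from a uniformly chosen copy, which must be identified.

**Theorem 2:** Fix the channel, the attenuation, and the clock laws, and let $J=J_n$.

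1) If $\limsup n^{-1}\ln J<DI$, there is a rule that does not use $W$ or $\theta$ and succeeds with probability tending to one.
2) If $\liminf n^{-1}\ln J>DI$, every rule succeeds with probability tending to zero.
3) If $r\ge3$ and $\rho<1$, every rule succeeds with probability at most $((1-\rho)J)^{-1/2}$, for every $n$.

When $DI>0$, a large corpus therefore requires about $\ln J/DI$ query frames. The coefficient $1/DI$ is polynomial in the drift for $r=1$ and exponential for $r=2$.

### B. Codebook Size

Let the sources be uniform on $\mathbb Z_q$, let the target be the sum of the $d$ symbols being read, and let all clocks have the same variance $\sigma^2$. Then $r=d$ and $\kappa_{[d]}=q-1$. With known clocks, each frame carries $\ln q$ nats.

For $d\le2$, the rate is positive under every such drift. For $d\ge3$, Theorem 1 gives the first implication below:

$$q<1+\frac{\sigma^d}{\zeta(d/2)}\ \Rightarrow\ DI=0,\qquad\qquad q>\Big(2\pi e\big(\sigma^2+\tfrac1{12}\big)\Big)^{d/2}\ \Rightarrow\ DI>0.$$

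The second follows from $DI_n\ge n\ln q-H(\tau_1,\dots,\tau_n)$ and the entropy bound in Proposition 1. So for fixed $d\ge3$ and $\sigma\ge1$, the rate passes from zero to positive at a codebook size of order $\sigma^d$.

For example, take the parity of three binary modalities, each of which independently drops frames with probability $1/2$. Then $\sigma^2=2$ and $\rho<0.924$. An infinitely long target carries less than $2.6$ nats about the three sources.

## VI. CONCLUSION

For independent memoryless sources with independent log-concave clocks, the effect of drift on fusion is decided by the lowest order of interaction. When the drift is large relative to the signal, first-order evidence adds across modalities, second-order evidence survives at an exponentially small rate, and evidence of higher order alone has rate zero. We have not located the exact critical point for $r\ge3$. We also leave open sources with memory, and dependent sources, which may help to synchronize one another.

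## APPENDIX A
## MOMENT AND BLOCK BOUNDS

Let $E$ denote expectation under the model. Let $E_0$ denote expectation when $X$ and $Y$ are independent with their true marginals. Norms are taken under $E_0$, and $\|\cdot\|=\|\cdot\|_2$. Constants $c,C>0$ depend only on the quantities fixed in (4) and may change between uses.

The likelihood ratio of $(X,Y^n)$ is

$$Z_n=E_\tau\prod_{t=1}^n\Big(1+\sum_A\xi_A(X^A_{\tau_t},Y_t)\Big),\qquad X^A_{\tau_t}=(X^j_{\tau^j_t})_{j\in A}.$$

By Jensen's inequality, $DI_n=E\ln Z_n\le\ln\|Z_n\|^2$.

A *chain* $\gamma$ of length $|\gamma|=k$ consists of times $0<t_1<\dots<t_k\le n$ and nonempty labels $A_1,\dots,A_k\subseteq[d]$. Its gaps are $g_l=t_l-t_{l-1}$, with $t_0=0$. Expanding the product gives

$$Z_n=\sum_\gamma F_\gamma,\qquad F_\gamma=E_\tau\prod_l\xi_{A_l}(X^{A_l}_{\tau_{t_l}},Y_{t_l}).$$

Labels with $\kappa_A=0$ are omitted. Put $u_j(t)=\sum_iP(\tau^j_t=i)^2$ and $u_A=\prod_{j\in A}u_j$.

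**Proposition 1:** Each clock satisfies $\sigma_j\le4\mu_j$ and
$$u_j(t)\le\max_iP(\tau^j_t=i)\le(\sigma_j\sqrt t)^{-1}.$$
As $t\to\infty$, $\sigma_j\sqrt{4\pi t}\,u_j(t)\to1$ uniformly over clocks with $\sigma_j\ge1/\beta$. Also, any law $p$ on $\mathbb Z$ with variance at most $v$ satisfies
$$\sum_ip(i)^2\ge\frac{9}{16(4\sqrt v+1)},\qquad H(p)\le\tfrac12\ln\big(2\pi e(v+\tfrac1{12})\big).$$

**Proposition 2:** Terms $F_\gamma$ with different sets of times are orthogonal. For $j\in A_l$, let $g_{l,j}\ge g_l$ be the time from the previous label containing $j$ to $t_l$, measured from $0$ if there is no such label. Then

$$\|F_\gamma\|^2=\prod_l\kappa_{A_l}\prod_{j\in A_l}u_j(g_{l,j})\le\prod_l\kappa_{A_l}\prod_{j\in A_l}(\sigma_j\sqrt{g_l})^{-1}. \tag{5}$$

Let $\omega(\gamma)>0$ depend only on the label sequence and sum to at most one over the label sequences of each length. Then, for any family $\mathcal F$ of chains,

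$$\Big\|\sum_{\gamma\in\mathcal F}F_\gamma\Big\|^2\le\sum_{\gamma\in\mathcal F}\frac{\|F_\gamma\|^2}{\omega(\gamma)}. \tag{6}$$

Next, let $a_n(\nu)$ denote $I(X;Y^n)$ when the clocks start from an independent, unobserved $\tau_0\in\mathbb Z^d$ with law $\nu$. Let $U_n$ be uniform on $\prod_j\{0,\dots,w_j-1\}$, where $w_j=\lceil\sigma_j\sqrt n\rceil$.

**Proposition 3:** The sequence $DI_n$ is subadditive, and for every $n$,

$$a_n(U_n)-2d\ \le\ n\,DI\ \le\ DI_n. \tag{7}$$

If $n=Bm$ and $\nu_\ell$ is the law of $\tau_{\ell m}$ started from $U_n$, then $a_n(U_n)\ge\sum_{\ell=0}^{B-1}a_m(\nu_\ell)$.

**Proposition 4:** Suppose that $d\le2$ and that $A=[d]$ is the only label. Put $\kappa=\kappa_A$ and $R_m=\sum_{t\le m}u_A(t)$, and assume $\kappa R_m\le2$. For a start law $\nu$, let $Z^{(k)}$ be the part of $Z_m$ formed by chains of length $k\ge1$. There is a constant $\Lambda$, depending only on the marginals $P_j$ and $P_Y$, such that

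$$a_m(\nu)\ge\min\{\Lambda^{-k},\ \|Z^{(k)}\|^2/6\}.$$

**Proposition 5:** Let $r=1$, fix $T\ge1$, and put $n=\lceil T\sigma^2/\theta^4\rceil$. In the limit (4),

a) $DI^j_n\le n\,DI^j+\frac12\ln T+C$ eventually, with $C$ independent of $T$;

b) $DI_n-\sum_jDI^j_n\to0$.

## APPENDIX B
## DERIVATION OF THE BOUNDS AND THEOREMS

We use the following form of hypercontractivity [18, Th. 10.21]. Consider independent finite-valued variables whose atoms all have probability at least $p_*$. If $f$ is a sum of functions that each depend on at most $k$ of them, then for $s\ge2$,

$$\|f\|_s\le\big(\sqrt{s-1}\,p_*^{1/s-1/2}\big)^k\|f\|_2. \tag{8}$$

It extends by a limit to the uniformly convergent sums below.

For a set $A$ of modalities, the pair $(X^A,Y)$ is itself an instance of (1), with only the terms $\xi_{A'}$, $A'\subseteq A$, remaining in (3). Its rate is at most $DI$.

### Proof for Proposition 1

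Convolution preserves log-concavity [15]. A log-concave law on $\mathbb Z$ with variance $v$ has all its atoms at most $2/\sqrt{1+4v}$ [16, Th. 1.1]. This gives the bound on $u_j$. An increment lies in $[1,2\mu_j]$ with probability at least $1/2$, so $1/2\le2\mu_j/\sigma_j$.

Both tail functions of a log-concave law are log-concave. By Chebyshev's inequality, each falls from at least $3/4$ to at most $1/4$ across an interval of length at most $4\sigma_j+2$. It therefore falls by a factor of at least three across each further interval of that length. For $\sigma_j\ge1/\beta$, the third absolute central moment is thus at most $C\sigma_j^3$.

The Berry–Esseen theorem now gives a central limit theorem for $\tau^j_t$ along any sequence of such clocks with $t\to\infty$. For log-concave laws whose variances tend to infinity, a central limit theorem implies the uniform local limit theorem [17, Lemma 2]. Hence $\sigma_j\sqrt t\,u_j(t)$ tends to the integral of the squared standard normal density, which is $1/\sqrt{4\pi}$.

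Finally, a law with variance at most $v$ puts mass at least $3/4$ on at most $4\sqrt v+1$ points, and Cauchy–Schwarz gives the lower bound. The entropy bound is the Gaussian maximum entropy bound after adding an independent uniform variable on $[0,1]$. ∎

### Proof for Proposition 2

If a time $t$ belongs to only one of two chains, averaging over $Y_t$ annihilates their product.

Write $F_\gamma^2$ using independent clocks $\tau,\tau'$. The average over $X$ vanishes unless, for each $j$, the two clocks read the same set of indices at the times whose labels contain $j$. Both clocks are strictly increasing, so they must agree at each such time. This event has probability $\prod_l\prod_{j\in A_l}u_j(g_{l,j})$, and on it the expectation is $\prod_l\kappa_{A_l}$. With Proposition 1, this proves (5).

For (6), group the chains by their sets of times and apply Cauchy–Schwarz with weights $\omega$ within each group. ∎

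### Proof for Proposition 3

Given $(X,\tau_n)$, the frames after time $n$ are independent of $Y^n$ and follow the original model for a shifted $X$. Hence
$$I(X;Y_{n+1}^{n+m}\mid Y^n)\le I(X,Y^n,\tau_n;Y_{n+1}^{n+m})=DI_m.$$
This proves subadditivity and the right side of (7).

For the left side, cut $Y^{Kn}$ into blocks $\mathbf Y_0,\dots,\mathbf Y_{K-1}$ of length $n$. Introduce noisy timestamps $V_\ell=\tau_{\ell n}-e_\ell$, where the $e_\ell$ are independent with law $U_n$, and let $V=(V_0,\dots,V_{K-1})$. The blocks are independent, so

$$I(X,V;Y^{Kn})\ge\sum_\ell I(X,V_\ell;\mathbf Y_\ell)\ge K\,a_n(U_n).$$

The last step holds because, after shifting $X$ by $V_\ell$, the clocks of block $\ell$ start at $e_\ell$.

The timestamps cost at most
$$I(V;Y^{Kn}\mid X)\le I(V;\tau)\le\sum_{\ell\ge1}\big(H(V_\ell-V_{\ell-1})-H(U_n)\big).$$
Coordinate $j$ of $V_\ell-V_{\ell-1}$ has variance $n\sigma_j^2+(w_j^2-1)/6$. Its entropy is thus at most $\ln w_j+\frac12\ln(7\pi e/3)<\ln w_j+2$. It follows that $DI_{Kn}\ge K(a_n(U_n)-2d)$. Let $K\to\infty$.

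The final assertion holds because the blocks of length $m$ are independent. ∎

### Proof for Proposition 4

With a random start, the factor $u_A(t_1)$ in (5) becomes $\sum_iP(\tau_{t_1}=i)^2$, which is at most $u_A(t_1)$. Hence $\|Z^{(l)}\|^2\le2^l$ for all $l$.

We may assume $Z^{(k)}\ne0$. Put $\phi=Z^{(k)}/\|Z^{(k)}\|$. Then $E_0\phi=0$, $E_0\phi^2=1$, and $E\phi=\|Z^{(k)}\|$.

Each term of $\phi$ involves at most $3k$ variables, so $\|\phi\|_8\le C^k$ by (8). Each term of $\phi^4$ involves at most $4k$ target frames, so $\phi^4$ is orthogonal to $Z^{(l)}$ for $l>4k$. Therefore

$$E\phi^4=E_0\Big[\phi^4\sum_{l\le4k}Z^{(l)}\Big]\le\|\phi\|_8^4\Big(\sum_{l\le4k}2^l\Big)^{1/2}.$$

Choose $\Lambda$ so that both $E\phi^4$ and $E_0\phi^4$ are at most $\Lambda^k/4$.

Let $\mathsf H^2=E_0(\sqrt{Z_m}-1)^2$, which is at most $a_m(\nu)$. By Cauchy–Schwarz,
$$(Ef-E_0f)^2\le2\mathsf H^2(Ef^2+E_0f^2).$$
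Suppose $\mathsf H^2\le\Lambda^{-k}$. Taking $f=\phi^2$ gives $E\phi^2\le2$. Taking $f=\phi$ then gives $\|Z^{(k)}\|^2\le6\mathsf H^2$. ∎

### Proof for Proposition 5

**Part a).** If $\kappa_{\{j\}}=0$, both informations vanish. Otherwise work with modality $j$ alone, write $\kappa=\kappa_{\{j\}}$, and start its clock from $U_n$. The chain rule gives

$$DI^j_n=I(X^j,\tau_0;Y^n)=a_n(U_n)+I(\tau_0;Y^n\mid X^j).$$

By (7), it suffices to bound the last term by $\frac12\ln T+C$.

Let $m=\lfloor\sigma_j^2/(16\kappa^2)\rfloor$, so that $\kappa\sum_{t\le m}u_j(t)\le1/2$ and $n\le CTm$. By the Markov property of the clock, the last term is at most $I(\tau_0;Y^{m-1},\tau_m\mid X^j)$. This in turn is at most the divergence of the law of $(\tau_0,X^j,Y^{m-1},\tau_m)$ from the product of its four marginals. That divergence equals $E\ln Z^\circ(\tau_m)+H(\tau_m)$, where, for an independent clock $\tau'$ started at $\tau_0$,

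$$Z^\circ(i)=E_{\tau'}\Big[\mathbf 1\{\tau'_m=i\}\prod_{t<m}\big(1+\xi_{\{j\}}(X^j_{\tau'_t},Y_t)\big)\Big].$$

The calculation in Proposition 2 gives

$$EZ^\circ(\tau_m)=\sum_iE_0Z^\circ(i)^2=\sum_{k\ge0}\kappa^ku_j^{*(k+1)}(m)\le\sum_{k\ge0}\frac{(k+1)^{3/2}2^{-k}}{\sigma_j\sqrt m}.$$

Here $*$ denotes convolution in time, and we used that one of the $k+1$ gaps is at least $m/(k+1)$. Proposition 1 gives $H(\tau_m)\le\ln(\sigma_j\sqrt m)+\frac12\ln T+C$. Jensen's inequality completes part a).

**Part b).** Let $Z=Z_n$, let $Z^j$ be the likelihood ratio of $(X^j,Y^n)$, and let $\widetilde Z=\prod_jZ^j$. We show that $Z$ and $\widetilde Z$ are bounded in $L^2$ and that $\|Z-\widetilde Z\|\to0$. Constants in this part may depend on $T$.

*Step 1: Discarding bad chains.* Fix $\eta\in(0,1)$. Call a chain *bad* if some $|A_l|\ge2$ or some $g_l<\eta n$. For each fixed $\Gamma\ge1$, we claim that

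$$\sum_\gamma\Gamma^{|\gamma|}\|F_\gamma\|^2=O(1),\qquad\sum_{\gamma\ \mathrm{bad}}\Gamma^{|\gamma|}\|F_\gamma\|^2=O(\sqrt\eta)+o(1), \tag{9}$$

with implied constants independent of $\eta$.

By (5), a step with gap $g$ and label $A$ has weight at most $C\Gamma\theta^2(\sigma\sqrt g)^{-|A|}$. Insert the bound $1\le e^{\lambda}\prod_le^{-\lambda g_l/n}$. The singleton steps then have total weight at most $C\Gamma\theta^2\sigma^{-1}\sqrt{n/\lambda}$, which is at most $1/4$ for a large constant $\lambda$. Steps with $|A|\ge2$ have total weight $O(\theta^2\sigma^{-2}\ln n)=o(1)$. Singleton steps with $g<\eta n$ have total weight $O(\sqrt\eta)$. Summing over the length of the chain, and for the second bound over the position of a bad step, proves (9).

Let $Z^{j,\eta}$ be the sum of $F_\gamma$ over chains with all labels $\{j\}$ and all gaps at least $\eta n$. Apply (8) to each chain length, then Cauchy–Schwarz over the lengths, and then (9). This gives
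$$\|Z^j\|_{2d},\ \|Z^{j,\eta}\|_{2d}=O(1),\qquad\|Z^j-Z^{j,\eta}\|_{2d}^2=O(\sqrt\eta)+o(1).$$
By Hölder's inequality, $\|\widetilde Z\|=O(1)$ and $\|\widetilde Z-\prod_jZ^{j,\eta}\|^2=O(\sqrt\eta)+o(1)$.

Expand $\prod_jZ^{j,\eta}$ over tuples of time sets $(S_1,\dots,S_d)$, and write it as $M+D$. Here $M$ collects the tuples of pairwise disjoint sets and $D$ collects the rest. The clocks are independent, so each term of $M$ is $F_\gamma$ for the merged chain. Hence $Z-M$ is a sum over bad chains. Using (6) with $\omega=2^{-d|\gamma|}$ and then (9), we get $\|Z\|=O(1)$ and $\|Z-M\|^2=O(\sqrt\eta)+o(1)$.

*Step 2: Shared times are negligible.* We show $\|D\|\to0$ for fixed $\eta$. Constants now also depend on $\eta$. Since $|S_j|\le1/\eta$, we may fix the sizes $k_j=|S_j|$ and put $k=\sum_jk_j$.

Consider the term of the squared norm indexed by tuples $(S_j)$ and $(S'_j)$. Averaging over $X$ gives

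$$\prod_j\Big[P\big(\tau^j(S_j)=\tau'^j(S'_j)\big)\prod_{l=1}^{k_j}K_j(Y_{t_{j,l}},Y_{t'_{j,l}})\Big].$$

Here $t_{j,l}$ and $t'_{j,l}$ list $S_j$ and $S'_j$ in increasing order, and
$$K_j(y,y')=\sum_xP_j(x)\,\xi_{\{j\}}(x,y)\,\xi_{\{j\}}(x,y').$$
This kernel is $O(\theta^2)$ and is centered in each argument. The term therefore has mean zero unless every time occurs at least twice among the $2k$ listed times. The $j$th matching probability is at most $(\sigma\sqrt{\eta n})^{-k_j}$, and $\theta^2/(\sigma\sqrt n)=O(1/n)$. So every term is $O(n^{-k})$.

There are $O(n^{k-1})$ configurations with fewer than $k$ distinct times, and they contribute $O(1/n)$. In the $O(n^k)$ remaining configurations, each time occurs exactly twice. Some time $t$ lies in two of the unprimed sets, say $t=t_{j,l}$. Then $t\notin S'_j$, so $t'=t'_{j,l}$ differs from $t$.

Only $O(n^{k-1/4})$ configurations have $|t-t'|\le n^{3/4}$. In the others, $\tau^j_t=\tau'^j_{t'}$ forces one of these two values to deviate from its mean by at least $\mu_jn^{3/4}/2$. By Chebyshev's inequality and $\sigma_j\le4\mu_j$, this has probability $O(n^{-1/2})$. Given the deviating clock, the other clock still matches it with probability at most $(\sigma\sqrt{\eta n})^{-k_j}$. These terms are therefore $O(n^{-k-1/2})$. In total, $\|D\|^2=O(n^{-1/4})$.

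*Step 3: Conclusion.* Taking the limit (4) and then letting $\eta\to0$ gives $\|Z-\widetilde Z\|\to0$. The $L^2$ bounds make $Z\ln Z$ and $\widetilde Z\ln\widetilde Z$ uniformly integrable, so the difference of their means tends to zero. The first mean is $DI_n$. Under $E_0$ and given $Y$, the $Z^j$ are independent with mean one. The second mean is therefore $\sum_jDI^j_n$. ∎

### Proof for Theorem 1, Part 3

Let $b_A=\kappa_A\zeta(|A|/2)/\prod_{j\in A}\sigma_j$. In (6), take $\omega(\gamma)=\prod_l\omega_{A_l}$, with $\omega_A$ proportional to $\sqrt{b_A}$ and $\sum_A\omega_A=1$. Summing (5) over all gaps gives

$$\|Z_n\|^2\le\sum_{k\ge0}\Big(\sum_Ab_A/\omega_A\Big)^k=\sum_{k\ge0}\rho^k=\frac1{1-\rho}. \tag{10}$$

This proves the nonasymptotic bound. Under (4), $\rho=O(\theta^2/\sigma^r)\to0$.

For the matching lower bound, note that $Z_1\le C$ and $z\ln z-z+1\ge(z-1)^2/(2\max\{1,z\})$. Chains of length one with different labels are orthogonal. Proposition 1 then gives
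$$DI_1\ge c\|Z_1-1\|^2=c\sum_A\kappa_Au_A(1)\ge c\,\theta^2/\sigma^r.\qquad∎$$

### Proof for Theorem 1, Part 2

Let $G$ be the minimum in the statement, so that $G=\Theta(\sigma^2/\theta^2)\to\infty$. Fix $\varepsilon\in(0,1/4)$. By Proposition 1, for each pair $A=\{j,j'\}$,

$$\sum_{t\le n}u_A(t)=(1+o(1))\frac{\ln n}{4\pi\sigma_j\sigma_{j'}}\qquad(n\to\infty), \tag{11}$$

uniformly over the clocks allowed in (4).

**Upper bound.** Take $n=\lfloor e^{(1-3\varepsilon)4\pi G}\rfloor$. Eventually $\kappa_A\sum_{t\le n}u_A(t)\le1-2\varepsilon$ for every label. For pairs this follows from (11), and for larger labels the sum tends to zero.

In (6), let $\omega$ be a product over steps. A step contributes $1-\varepsilon$ if it repeats the previous label, and $\varepsilon2^{-d}$ otherwise. Divide each chain into maximal runs of equal labels.

A step that continues a run with label $A$ has weight $\kappa_Au_A(g)/(1-\varepsilon)$. Its sum over $g\le n$ is at most $1-\varepsilon$. All continuations of one run therefore have total weight at most $1/\varepsilon$.

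Now consider the first step of a run, with label $A$ and gap $g$. Let $A^-$ and $g^-$ be the label and the first gap of the preceding run. If $|A^-|=2$, then $A$ contains a modality outside $A^-$, because $A\ne A^-$ and $|A|\ge2$. That modality was absent throughout the preceding run, so its gap in (5) is at least $g+g^-$. The weight of the step is thus at most $\delta K$, where $\delta=C\theta^2/(\varepsilon\sigma^2)\to0$ and

$$K=\begin{cases}g^{-(|A|-1)/2}(g+g^-)^{-1/2},&|A^-|=2,\\ g^{-|A|/2},&|A^-|\ge3,\text{ or for the first run.}\end{cases}$$

Define $\psi(A,g)=g^{-1/4}$ for $|A|=2$ and $\psi(A,g)=1$ for $|A|\ge3$. For every integer $L\ge1$,

$$\sum_{g\ge1}g^{-3/4}(g+L)^{-1/2}\le8L^{-1/4},\qquad\sum_{g\ge1}g^{-1}(g+L)^{-1/2}\le5L^{-1/4},\qquad\sum_{g\ge1}g^{-5/4}\le5.$$

The first inequality follows by splitting the sum at $L$. The second follows from $(g+L)^{-1/2}\le g^{-1/4}L^{-1/4}$. Together the three give

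$$\sum_{A,g}K\,\psi(A,g)\le2^{d+3}\,\psi(A^-,g^-),$$

with $\psi(A^-,g^-)$ replaced by $1$ for the first run.

Insert $1\le n^{1/4}\psi(A,g)$ at the last run, and sum over the runs from last to first. Chains with $i\ge1$ runs contribute at most $n^{1/4}(2^{d+3}\delta/\varepsilon)^i$. Hence $\|Z_n\|^2\le1+n^{1/4}$ eventually. By (7), $DI\le n^{-1}\ln(1+n^{1/4})$, and so

$$\ln DI\le-(1-3\varepsilon+o(1))\,4\pi G.$$

**Lower bound.** Keep only a minimizing pair $A=\{j,j'\}$, and write $\kappa=\kappa_A$. Since $r=2$, this is the only label of the reduced model. Put

$$h=\lceil e^{(1+2\varepsilon)4\pi G}\rceil,\quad k=\lceil\sqrt G\rceil,\quad m=kh,\quad B=\lceil e^{\varepsilon G}\rceil,\quad n=Bm.$$

By (11), both $\kappa R_h$ and $\kappa R_m$ tend to $1+2\varepsilon$. Eventually they lie in $[1+\varepsilon,2]$.

Start the clocks from one of the laws $\nu_\ell$ in Proposition 3. For $t\le m$, the coordinates of $\tau_t$ are independent, and coordinate $j$ has variance at most $2n\sigma_j^2$. Proposition 1 gives

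$$\sum_iP(\tau_t=i)^2\ge c\prod_{j\in A}(\sigma_j\sqrt n)^{-1}. \tag{12}$$

Retaining only the chains whose $k$ gaps are all at most $h$, we obtain

$$\|Z^{(k)}\|^2\ge\frac{c\,\kappa h}{\sigma_j\sigma_{j'}n}(\kappa R_h)^{k-1}\ge\frac{c(1+\varepsilon)^{k-1}}{GkB}.$$

Propositions 3 and 4 now give

$$a_n(U_n)\ge\min\Big\{B\Lambda^{-k},\ \frac{c(1+\varepsilon)^{k-1}}{6Gk}\Big\}\to\infty.$$

By (7), eventually $DI\ge1/n$. Since $\ln n=(4\pi(1+2\varepsilon)+\varepsilon+o(1))G$, letting $\varepsilon\to0$ in the two bounds proves the claim. ∎

### Proof for Theorem 1, Part 1

Fix $j$ with $\kappa=\kappa_{\{j\}}>0$, and work with this modality alone. Let $N=\sigma_j^2/\kappa^2=\Theta(\sigma^2/\theta^4)$.

At $n=\lfloor N/16\rfloor$ we have $\kappa R_n\le1/2$. Hence $\|Z_n\|^2\le2$ and $DI^j\le C/N$.

For the lower bound, take $m=\lfloor N\rfloor$, $n=Bm$, and $k=1$. Then $\kappa R_m\le2$. The bound (12), applied to this one modality, gives
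$$\|Z^{(1)}\|^2\ge\frac{c\,\kappa m}{\sigma_j\sqrt n}\ge\frac c{\sqrt B}.$$
Thus $a_n(U_n)\ge\min\{B/\Lambda,\ c\sqrt B/6\}\ge3$ for a large constant $B$, and (7) gives $DI^j\ge1/(BN)$. Modalities with $\kappa_{\{j\}}=0$ have $DI^j=0$. Therefore $\sum_jDI^j=\Theta(\theta^4/\sigma^2)$.

Independence of the sources gives $DI\ge\sum_jDI^j$. Conversely, (7) and Proposition 5 give, for every fixed $T\ge1$,

$$DI\le\sum_jDI^j+\frac{d(\frac12\ln T+C)+o(1)}{T}\cdot\frac{\theta^4}{\sigma^2}.$$

Let $T\to\infty$. ∎

### Proof for Corollary 1

Any fixed clocks satisfy the first two conditions in (4) for some $\beta$. If $r\le2$, Theorem 1 gives $DI>0$ for all small $\theta$. The rate is nondecreasing in $\theta$, because a smaller attenuation factor can be simulated by replacing target frames at random with fresh samples from $P_Y$. If $r\ge3$, then $\rho<1$ for small $\theta$. ∎

### Proof for Theorem 2

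We first show that $n^{-1}\ln Z_n\to DI$ in probability. Fix $m$. In the average defining $Z_n$, keep only the clock paths that agree with the true path at all multiples of $m$. This bounds $\ln Z_n$ below by a sum of $\lfloor n/m\rfloor$ i.i.d. terms and a tight remainder. Each term has mean

$$DI_m-H(\tau_m\mid X,Y^m)\ge m\,DI-O(\ln m).$$

The law of large numbers, with $m$ large, shows that $P(n^{-1}\ln Z_n<DI-\varepsilon)\to0$ for every $\varepsilon>0$. Also $n^{-1}E\ln Z_n\to DI$, and the negative part of $\ln Z_n$ has mean at most $1/e$. These facts give the convergence. What remains are standard threshold arguments, as in [19].

For part 1, let $p_V(y^n\mid X)$ be the conditional law of the query when $W_\theta$ in (1) is replaced by a channel $V$. Score each recording by $\int p_V(Y^n\mid X)\,dV$, with $V$ uniform over all channels on the given alphabets, and choose the highest score.

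The channels of the form $(1-1/n)W_\theta+V'/n$ have measure $n^{-s}$, where $s$ is the dimension of the space of channels. For $n\ge2$, the true recording therefore scores at least $\frac14n^{-s}Z_nP_Y^{\otimes n}(Y^n)$.

Given the query, a wrong recording has mean score $Q(Y^n)$, where $Q$ is a probability law. With probability at least $1-1/n$, we have $Q(Y^n)\le nP_Y^{\otimes n}(Y^n)$. Markov's inequality and a union bound show that, for each $\varepsilon>0$, the error probability is at most $o(1)+Jn\,e^{-n(DI-\varepsilon)}$.

For parts 2 and 3, let $Z_{n,i}$ be the likelihood ratio for recording $i$. A rule with output $\hat\imath$ succeeds with probability

$$\frac1J\sum_iE_0\big[Z_{n,i}\mathbf 1\{\hat\imath=i\}\big].$$

This is at most $P(Z_n>z)+z/J$ for every $z>0$. Taking $z=e^{n(DI+\varepsilon)}$ proves part 2. It is also at most $J^{-1}E_0\max_iZ_{n,i}\le\|Z_n\|/\sqrt J$, so (10) proves part 3. ∎
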